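\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Sharp Hardness Threshold for Graph and Hypergraph Partitioning with Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In balanced partitioning with replication, a node may be stored on several of $P$ processors, and each processor holds at most $(1+\varepsilon)n/P$ of the $n$ nodes. Papp, B\"ohnlein and Yzelman showed that for graphs and $P=2$, it is NP-hard to distinguish cost $0$ from cost $n^{2-\delta}$. Their result requires the algorithm to respect the balance constraint exactly.

We determine how far this constraint must be relaxed before the hardness disappears. For every fixed $P\ge2$ and every fixed hyperedge size $r\ge2$, we identify a threshold $\varepsilon^*$, given by the optimal load of an $r$-wise intersecting quorum system. With imbalance above $\varepsilon^*$, every sufficiently large input has a solution of cost $0$. For all constants $0<\varepsilon\le\varepsilon'<\varepsilon^*$ and $\delta>0$, it is NP-hard to distinguish inputs of cost $0$ at imbalance $\varepsilon$ from inputs of cost at least $n^{r-\delta}$ at imbalance $\varepsilon'$. For graphs, $1+\varepsilon^*$ equals $2$ when $P=2$ and is asymptotic to $\sqrt P$. The main ingredient is the NP-hardness of a near-perfect gap for balanced vertex separators.
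\end{abstract}

\maketitle

\section{Introduction}

To run a computation on several devices, one has to spread its operations evenly and keep the traffic between the devices low. Balanced (hyper-)graph partitioning is a standard model of this task. Nodes are operations, hyperedges are groups of operations that exchange data, and we pay for the hyperedges that do not fit on one processor.

\emph{Replication} allows a node to be placed on more than one processor. Papp, B\"ohnlein and Yzelman~\cite{PBY} showed that this can save much communication, but makes the optimum very hard to approximate. For two processors and any imbalance $\varepsilon\in(0,1)$, they prove that it is NP-hard to decide whether a graph has a solution of cost $0$. This rules out every finite approximation factor, and they extend the result to an additive term of $n^{2-\delta}$.

Their reduction relies on an exact size condition in an instance of the balanced biclique problem. It therefore says nothing about algorithms that use slightly more capacity than the optimum. Such bi-criteria guarantees are common in partitioning, and here they raise natural questions. If replicating $1\%$ of the nodes removes all communication, can we find a good solution that replicates $2\%$, or $99\%$? What happens with more processors, or with larger hyperedges?

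We answer these questions for every fixed number $P$ of processors and every fixed hyperedge size $r$. With enough capacity, there is a solution that ignores the input: place the nodes so that any $r$ of them share a processor. For graphs, this needs capacity $n$ when $P=2$, about $3n/7$ when $P=7$, and about $n/\sqrt P$ in general. Our main theorem shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can do with a smaller constant fraction of $n$. This holds even if the input has a nearly perfectly balanced solution of cost $0$, and even if the algorithm may cut $n^{r-\delta}$ hyperedges. In particular, replicating $99\%$ of the nodes does not help in the example above.

The core of the proof concerns vertex separators. For every fixed $\sigma>0$, we show that it is NP-hard to distinguish two kinds of $N$-node graphs. The first kind falls into $P$ equal parts after deleting at most $\sigma N$ nodes. In the second kind, any two disjoint sets of at least $\sigma N$ nodes are joined by an edge. Apart from standard facts, the reduction uses two published results: the parallel repetition theorem and an explicit family of algebraic geometry codes.

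\section{Related Work}

The closest work is~\cite{PBY}, which defines the problem and proves the two hardness results above. Both follow from the case $P=r=2$, $\varepsilon'=\varepsilon$ of our Theorem~\ref{th:main}. We are not aware of an earlier bi-criteria hardness result for this problem.

Placements that ignore the input are classical. The load of a quorum system was studied by Naor and Wool~\cite{NW}, and projective planes were used for quorums by Maekawa~\cite{Mae}. Universal allocations of data and tasks are studied in~\cite{MNE}. The easy side of our threshold and the estimates in Lemma~\ref{lem:values} are standard arguments of this kind. Our contribution is the matching hardness.

Gap results for balanced cuts long needed assumptions stronger than $\mathrm P\ne\mathrm{NP}$. Khot~\cite{Khot} ruled out approximation schemes for bisection, dense subgraphs and bicliques with a quasi-random PCP, assuming that NP has no randomized subexponential algorithms. Near-perfect gaps for bicliques and related problems were derived from a strengthened Unique Games Conjecture by Bansal and Khot~\cite{BK}, and from the Small-Set Expansion Hypothesis by Manurangsi~\cite{Man}. A recent manuscript of OpenAI~\cite{OAI} gives constant-factor NP-hardness for uniform sparsest cut. Building on it, Bonnet~\cite{Bon} rules out every constant factor for treewidth and bisection, and Rashkovits~\cite{Ras} rules out some constant factor for densest $k$-subgraph. These statements bound a ratio of optimal values. We need absolute bounds close to $0$ and $N$, and we do not use these works.

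Our proof borrows several ideas. Lemma~\ref{lem:dense} follows the plan of Khot's quasi-random PCP. We reach polynomial size through an idea of Mao~\cite{Mao}, developed for high-dimensional expanders: algebraic curves give small expanding sets of directions along which many minors are affine. For other recent algebraic PCPs, see~\cite{ABSSW,GJ}; minors also occur in~\cite{GJ}. We use the self-correction argument of Rubinfeld and Sudan~\cite{RS}, with small-bias directions as in~\cite{BSVW} and an expansion argument in the spirit of~\cite{DELLM}. The vanishing certificate adapts that of Ben-Sasson and Sudan~\cite{BS}. Fourier decoding goes back to H{\aa}stad~\cite{Has}, noise that suppresses high-rank matrices is used by Khot and Saket~\cite{KS}, and unordered tuples are used in~\cite{RST}. The last step refines the sequential coupling of Marton~\cite{Mar}.

\section{Background \& problem definitions}

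\subsection{Preliminaries}

We write $[P]=\{1,\dots,P\}$. A hypergraph has \emph{rank} at most $r$ if each hyperedge has at most $r$ nodes, and it is \emph{$r$-uniform} if each has exactly $r$. The inputs of the partitioning problem are unweighted and have no repeated hyperedges. The \emph{density} of a subset of a finite set is its relative size.

All our hardness results come from deterministic reductions from graph $3$-coloring. The first case of each statement corresponds to $3$-colorable graphs. Parameters other than the input are constants, and the degree of the running time may depend on them.

\subsection{Graph and Hypergraph Partitioning}

\subsubsection*{With replication}
We use the model of~\cite{PBY}. A \emph{partitioning} of a hypergraph on $n$ nodes is a cover of its nodes by sets $V_1,\dots,V_P$, which may overlap. It is \emph{$\varepsilon$-balanced} if $|V_i|\le(1+\varepsilon)n/P$ for all $i$. Here we allow any $\varepsilon>0$. If $\lambda_e$ is the least number of sets $V_i$ that cover a hyperedge $e$, then the \emph{cost} is $\sum_e(\lambda_e-1)$.

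The \emph{type} of a node $v$ is the set $\{i:v\in V_i\}$. A hyperedge has cost $0$ exactly if the types of its nodes have a common element.

\subsubsection*{Placements that ignore the input}
A family of subsets of $[P]$ is \emph{$r$-wise intersecting} if any $r$ of its members, repetitions allowed, have a common element.

\begin{definition}
Let $\alpha(P,r)$ be the minimum of $\max_{i\in[P]}\Pr[i\in\Pi]$ over all random sets $\Pi\subseteq[P]$ whose support is $r$-wise intersecting. The \emph{threshold} is $\varepsilon^*(P,r)=P\cdot\alpha(P,r)-1$.
\end{definition}

The minimum exists, since each of the finitely many families gives a linear program.

\section{Theoretical results}

We state the results and outline the arguments here. Complete proofs are in the appendices.

\subsection{Graph and Hypergraph Partitioning}

We first record the size of the threshold.

\begin{lemma}\label{lem:values}
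For $P,r\ge2$ we have $\varepsilon^*(P,r)\ge1$, and:
\begin{enumerate}
\item $1+\varepsilon^*(P,r)=(1+o(1))P^{1-1/r}$ for fixed $r$ and $P\to\infty$;
\item $\varepsilon^*(P,r)=P-1$ if $r\ge P$;
\item $\varepsilon^*(q^2+q+1,2)=q$ if $q$ is $1$ or a prime power.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:main}
Fix $P,r\ge2$, and let $\varepsilon^*=\varepsilon^*(P,r)$.
\begin{enumerate}
\item[(a)] Fix $\varepsilon'>\varepsilon^*$. For all sufficiently large $n$, one can find in linear time an $\varepsilon'$-balanced partitioning of $n$ nodes that has cost $0$ for every hypergraph of rank at most $r$ on them.
\item[(b)] Fix $0<\varepsilon\le\varepsilon'<\varepsilon^*$ and $\delta>0$. For $r$-uniform hypergraphs, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item some $\varepsilon$-balanced partitioning has cost $0$;
\item every $\varepsilon'$-balanced partitioning has cost at least $n^{r-\delta}$.
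\end{itemize}
\end{enumerate}
\end{theorem}

Thus, below the threshold, no combination of a finite multiplicative error, an additive error of $n^{r-\delta}$ and a relaxed balance constraint is achievable unless $\mathrm P=\mathrm{NP}$. The exponent $r$ is optimal, since all costs are $O(n^r)$. Under a stronger assumption, we get within a polylogarithmic factor of this bound.

\begin{theorem}\label{th:eth}
Assume the Exponential Time Hypothesis. For all $P,r,\varepsilon,\varepsilon'$ as in Theorem~\ref{th:main}(b), there is a constant $c$ such that no polynomial-time algorithm distinguishes the two cases with $n^r/(\log n)^c$ in place of $n^{r-\delta}$.
\end{theorem}

\begin{proof}[Proof sketch for both theorems]
Part (a) assigns types according to an optimal distribution. For the hardness, take the $r$-cliques of the graph in Theorem~\ref{th:sep} below as hyperedges. In the first case we replicate the separator everywhere. In the second case, a partitioning below the threshold has $r$ frequent types without a common processor, and some hyperedge meets all of them. Replacing each node by many copies, as in~\cite{PBY}, gives the additive terms. See Appendix~\ref{app:main}.
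\end{proof}

\subsection{Vertex separators}

\begin{theorem}\label{th:sep}
Fix $P,r\ge2$ and $\sigma\in(0,1)$. For graphs on $N\ge1/\sigma$ nodes, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item the nodes split into disjoint sets $S,A_1,\dots,A_P$ with $|S|\le\sigma N$ and $|A_1|=\dots=|A_P|$, and no edge joins two different sets $A_i$;
\item for any $r$ disjoint sets of at least $\sigma N$ nodes each, there is a clique with one node in each set.
\end{itemize}
\end{theorem}

We derive this from a gap for dense subhypergraphs. It is essential that the densities $p$ and $q$ below are constants.

\begin{lemma}\label{lem:dense}
For every integer $K\ge2$ there are constants $p,q\in(0,1/K]$ such that the following cases are NP-hard to distinguish, for a hypergraph with vertex set $\mathcal V$ and a nonempty list $\mathcal E$ of hyperedges (repetitions allowed):
\begin{itemize}
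\item some $B\subseteq\mathcal V$ of density at most $q$ contains at least a $p$ fraction of the hyperedges;
\item every $B\subseteq\mathcal V$ of density at most $Kq$ contains at most a $p/K$ fraction of them.
\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{th:sep}]
A node consists of a sequence of $O(1/p)$ colored hyperedges and a sequence of \emph{guard} vertices. In the first case, a node is classified by the color of its first hyperedge inside $B$. Adjacent nodes may disagree at a position if each has a guard in the other's hyperedge. This is harmless, because guards rarely lie in $B$. In the second case, we couple random members of the $r$ given sets so that they conflict in a bounded number of positions. The bound does not depend on $K$, so for large $K$ we can find guards for all conflicts. See Appendix~\ref{app:sep}.
\end{proof}

\begin{proof}[Proof sketch of Lemma~\ref{lem:dense}]
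We encode a $3$-coloring by principal minors and obtain a line--point game with three properties. Its lines form a very good expander, honest answers have degree at most $10$ along them, and its size is polynomial. Vertices of the hypergraph are linear conditions on the answers at many points. A hyperedge consists of linearly dependent conditions taken along common lines. If a set $B$ contains too many hyperedges, its Fourier coefficients yield a strategy for the repeated game. See Appendix~\ref{app:dense}.
\end{proof}

\section{Conclusion}

For a fixed number of processors and a fixed rank, extra capacity does not make partitioning with replication approximable until it suffices to serve all inputs at once. The result concerns worst-case inputs, and the polynomials in our reductions have very large degree. We have not treated the boundary value $\varepsilon'=\varepsilon^*$, where rounding matters. Another natural question is the right threshold when $P$ grows with $n$.

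\begin{thebibliography}{99}
\bibitem{ABSSW} P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, S. V. Willumsgaard. A simple algebraic proof of the PCP theorem. arXiv:2608.17429, 2026.
\bibitem{BK} N. Bansal, S. Khot. Optimal long code test with one free bit. FOCS 2009.
\bibitem{BS} E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput. 38, 2008.
\bibitem{BSVW} E. Ben-Sasson, M. Sudan, S. Vadhan, A. Wigderson. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. STOC 2003.
\bibitem{Bon} \'E. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.
\bibitem{DELLM} I. Dinur, S. Evra, R. Livne, A. Lubotzky, S. Mozes. Locally testable codes with constant rate, distance, and locality. STOC 2022.
\bibitem{GS} A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory 61, 1996.
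\bibitem{GJ} W. Gay, F. G. Jeronimo. Constant-query PCPs of length $O(n\log n)$ for Circuit-SAT via code-to-PCP holography. arXiv:2611.37771, 2026.
\bibitem{Has} J. H{\aa}stad. Some optimal inapproximability results. J. ACM 48, 2001.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 2001.
\bibitem{Khot} S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. SIAM J. Comput. 36, 2006.
\bibitem{KS} S. Khot, R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. FOCS 2014.
\bibitem{Mae} M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. ACM Trans. Comput. Syst. 3, 1985.
\bibitem{MNE} J. Maheri, K. K. K. Namboodiri, P. Elia. Universal and asymptotically optimal data and task allocation in distributed computing. arXiv:2601.05873, 2026.
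\bibitem{Man} P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. Algorithms 11, 2018.
\bibitem{Mao} S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937, 2026.
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory 32, 1986.
\bibitem{NW} M. Naor, A. Wool. The load, capacity, and availability of quorum systems. SIAM J. Comput. 27, 1998.
\bibitem{OAI} OpenAI. Constant-factor hardness of uniform sparsest cut. Manuscript, September 2026.
\bibitem{PBY} P. A. Papp, T. B\"ohnlein, A. N. Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209, 2026.
\bibitem{RST} P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012.
\bibitem{Ras} S. Rashkovits. Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. arXiv:2612.14509, 2026.
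\bibitem{Raz} R. Raz. A parallel repetition theorem. SIAM J. Comput. 27, 1998.
\bibitem{RS} R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. SIAM J. Comput. 25, 1996.
\bibitem{Shum} K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound. IEEE Trans. Inf. Theory 47, 2001.
\end{thebibliography}

\appendix

\section{Proofs for partitioning and separators}

\subsection{Proof of Lemma~\ref{lem:values}}

(1) For independent copies of an admissible $\Pi$, we have
\[1\le\E|\Pi_1\cap\dots\cap\Pi_r|=\sum_i\Pr[i\in\Pi]^r.\]
Hence $\alpha\ge P^{-1/r}$. Conversely, any $r$ hyperplanes of the $r$-dimensional projective space over $\F_q$ meet, and a random hyperplane contains a given point with probability below $1/q$. Take the largest prime $q$ with $q^r+\dots+q+1\le P$, and leave the remaining processors idle. By the prime number theorem, $q=(1-o(1))P^{1/r}$.

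(2) If every processor is missed by some member of the family, then $P$ members have empty intersection. So for $r\ge P$, some processor lies in all members, and $\alpha=1$.

(3) The lines of a projective plane (a triangle if $q=1$) give $\alpha\le(q+1)/P$. If the support has a member of size at most $q$, then $\Pi$ always meets it, so one of its elements has load at least $1/q>(q+1)/P$. Otherwise the average load is at least $(q+1)/P$.

Finally, $\alpha(P,r)\ge\alpha(P,2)$. So $\varepsilon^*\ge1$ follows from (2) for $P=2$, from (3) for $P=3$, and from $\alpha\ge P^{-1/2}$ for $P\ge4$.

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:eth}}\label{app:main}

Let $\alpha=\alpha(P,r)$. For (a), take an optimal distribution $\mu$ and give type $\Pi$ to $\lfloor\mu(\Pi)n\rfloor$ nodes. Give the at most $2^P$ remaining nodes any type in the support. Any $r$ nodes share a processor, and $|V_i|\le\alpha n+2^P\le(1+\varepsilon')n/P$ for large $n$.

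For (b), choose $\zeta\in(0,1)$ with $(1-2^P\zeta)\alpha>(1+\varepsilon')/P$. Apply Theorem~\ref{th:sep} with $\sigma=\min\{\varepsilon/P,\zeta/(4r)\}$, obtaining a graph on $N$ nodes. Replace each node by a \emph{cloud} of $w$ copies, so $n=Nw$. For each $r$-clique, add all $w^r$ hyperedges that take one copy from each of its clouds.

In the first case, let $V_i$ consist of the clouds of $A_i\cup S$. Then $|V_i|\le(1/P+\sigma)n\le(1+\varepsilon)n/P$. Every clique lies in some $A_i\cup S$, so the cost is $0$.

In the second case, consider an $\varepsilon'$-balanced partitioning. Call a type \emph{frequent} if at least $\zeta n$ nodes have it. At least $(1-2^P\zeta)n$ nodes have a frequent type. If the frequent types were $r$-wise intersecting, then some processor would hold an $\alpha$ fraction of these nodes, contradicting the choice of $\zeta$. So there are frequent types $\Pi_1,\dots,\Pi_r$ with empty intersection.

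For each $a\in[r]$, at least $\zeta N/2$ clouds contain at least $\zeta w/2$ nodes of type $\Pi_a$. Since $r\lceil\sigma N\rceil\le2r\sigma N\le\zeta N/2$, we can pick $\lceil\sigma N\rceil$ such clouds for each $a$, all distinct. Some clique meets all $r$ selections. Hence the cost is at least
\[(\zeta w/2)^r=n^r\,(\zeta/2N)^r.\]
For $w=\lceil2N/\zeta\rceil^{\lceil r/\delta\rceil}$, this is at least $n^{r-\delta}$, which proves (b).

For Theorem~\ref{th:eth}, let the coloring instance have $n_0\ge2$ vertices, and take $w=2^{\lceil\sqrt{n_0}\rceil}$. For a suitable constant $c$, we have $(2N/\zeta)^r\le n_0^{c/2}\le(\log_2n)^c$. A polynomial-time algorithm would then decide $3$-colorability in time $2^{O(\sqrt{n_0})}$. The Exponential Time Hypothesis excludes time $2^{o(n_0)}$~\cite{IPZ}.

\subsection{Proof of Theorem~\ref{th:sep}}\label{app:sep}

Let $M\ge3/\sigma$ be a multiple of $P$, and set
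\[\eta=\frac1{4rM},\qquad d_0=16\eta^{-2}(M+1)\,r\ln\frac2\sigma,\qquad d=r\lceil3d_0\rceil.\]
Apply Lemma~\ref{lem:dense} with an integer
\[K\ge\max\Big\{\frac{6d}\sigma\ln\frac{2^{d+1}}\sigma,\ \frac{24r^2}{\sigma^2}\Big\}.\]
Let $g=\lceil3/(\sigma p)\rceil$ and $t=\lfloor\sigma/(3dq)\rfloor$. Then $gp\le4/\sigma$. Since $q\le1/K$, we also have $t\ge\sigma/(6dq)$.

\subsubsection*{Construction}
An \emph{entry} is a pair $(e,c)\in\Omega=\mathcal E\times\{0,\dots,M\}$, and $c$ is its \emph{color}. Entries $(e,c)$ and $(e',c')$ are \emph{compatible} if they are equal, or $e=e'$ and $0\in\{c,c'\}$, or $c=c'=0$.

The nodes are the pairs $(x,y)$ with $x\in\Omega^g$ and $y\in(\mathcal V^t)^d$. We view $y$ as $d$ blocks of $t$ \emph{guards}. Distinct nodes $(x,y)$ and $(x',y')$ are adjacent if at every position $i\in[g]$ one of the following holds:
\begin{itemize}
\item $x_i$ and $x'_i$ are compatible;
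\item the hyperedge of $x_i$ contains a guard of $y'$, and the hyperedge of $x'_i$ contains a guard of $y$.
\end{itemize}
The graph has polynomial size, and $N\ge M\ge1/\sigma$.

\subsubsection*{The first case}
Call an entry \emph{active} if its hyperedge lies in $B$. Put a node into $S$ if it has no active entry, or its first active entry has color $0$, or it has a guard in $B$. These events have probability at most $(1-p)^g$, $1/(M+1)$ and $dtq$, and each is at most $\sigma/3$. Put every other node into $A_j$, where $j$ is the color of its first active entry modulo $P$. The sets $A_j$ have equal size by symmetry.

Take adjacent nodes $(x,y),(x',y')\notin S$. Let $i$ be the first position where one of them is active, say $x$. The hyperedge of $x_i$ contains no guard of $y'$, so $x_i$ and $x'_i$ are compatible. As $x_i$ has nonzero color, they have the same hyperedge. Thus $x'_i$ is the first active entry of $x'$. Its color is nonzero, so $x_i=x'_i$, and the nodes lie in the same $A_j$.

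\subsubsection*{The second case: coupling the entries}
Let $\mathcal A_1,\dots,\mathcal A_r$ be disjoint node sets of density at least $\sigma$. Let $X_a$ be the set of those $x$ for which at least a $\sigma/2$ fraction of all $y$ satisfy $(x,y)\in\mathcal A_a$. Then $X_a$ has density at least $\sigma/2$.

We generate $x^1,\dots,x^r$ position by position, so that $x^a$ is uniform on $X_a$. At step $i$, let $h_a$ be the density function, relative to the uniform distribution on $\Omega$, of the $i$-th entry of a uniform element of $X_a$ with prefix $x^a_{<i}$. Define
\[\Delta(e)=\max_{a,c}|h_a(e,c)-1|,\]
and call $e$ \emph{calm} if $\Delta(e)\le\eta$. We couple the $r$ distributions as follows, measuring mass in units of $1/|\Omega|$.
\begin{enumerate}
\item For every calm $e$ and $c\ne0$, put mass $\min_ah_a(e,c)$ on the tuple with all entries $(e,c)$. For each $a$, put the rest of $h_a(e,c)$, which is at most $2\eta$, on the tuple with $(e,c)$ in place $a$ and $(e,0)$ elsewhere. This uses at most $2\eta rM=1/2$ of each $h_a(e,0)$, so it is feasible.
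\item Put mass on tuples whose entries all have color $0$, until one of the $r$ distributions has no unused mass of color $0$.
\item All distributions now have the same unused probability $f_i$. With this probability, declare a \emph{conflict} and draw the $r$ entries independently from the normalized unused parts.
\end{enumerate}
Without a conflict, the entries are pairwise compatible.

After stage 2, one distribution has all its unused mass on hyperedges that are not calm. If $|h-1|=\Delta\ge\eta$ and $h\ge0$, then $(\sqrt h-1)^2\ge\Delta^2/(4(1+\Delta))$, and so $1+\Delta\le16\eta^{-2}(\sqrt h-1)^2$. Therefore
\begin{align*}
f_i&\le\E_e\big[\mathbf 1_{\Delta(e)>\eta}(1+\Delta(e))\big]\\
&\le16\eta^{-2}(M+1)\sum_a\E_\Omega(\sqrt{h_a}-1)^2
\le16\eta^{-2}(M+1)\sum_a\E_\Omega[h_a\ln h_a].
\end{align*}
The last step uses $(\sqrt h-1)^2\le h\ln h-h+1$. By the chain rule for relative entropy, the expectations of $\E_\Omega[h_a\ln h_a]$ sum to at most $\ln(2/\sigma)$ over all steps. So the expected number of conflicts is at most $d_0$. With probability at least $2/3$, there are at most $3d_0$ conflicts.

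\subsubsection*{The second case: choosing the guards}
Fix $a$. List the hyperedges of the entries $x^b_i$, for conflicts $i$ and $b\ne a$, in lexicographic order of $(i,b)$. We process the first $d$ of them, or all if there are fewer. The $j$-th block of $y^a$ is chosen to meet the $j$-th hyperedge. We maintain that after $j$ blocks, at least a $\sigma2^{-j-1}$ fraction of the completions of $y^a$ give $(x^a,y^a)\in\mathcal A_a$. This holds for $j=0$.

Given the earlier blocks, call a $j$-th block \emph{good} if it maintains this property. At least a $\sigma2^{-j-1}$ fraction of the blocks are good. Let $B_j$ be the set of vertices that occur in no good block, and let $\nu$ be its density. Then $(1-\nu)^t\ge\sigma2^{-j-1}$, and hence
\[\nu\le t^{-1}\ln(2^{d+1}/\sigma)\le Kq.\]
So $B_j$ contains at most a $p/K$ fraction of all hyperedges. If the $j$-th listed hyperedge lies in $B_j$, we are \emph{stuck} and stop. Otherwise we take the first good block that meets it.

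We bound the probability of getting stuck at $(i,b)$. Condition on the history before step $i$, on a conflict at step $i$, on the entries $x^{b'}_i$ with $b'\ne b$, and on $x^a_{>i}$. This determines $j$ and $B_j$. Given the history through step $i$, the law of $x^a_{>i}$ depends only on $x^a_{\le i}$. Hence $x^b_i$ still follows its normalized unused distribution.

Let $\pi$ be the fraction of the completions of $x^b_{<i}$ that lie in $X_b$. Since $h_b\le1/\pi$, the density function of $x^b_i$ is at most $1/(f_i\pi)$. The conflict has probability $f_i$, so we get stuck at $(i,b)$ with probability at most $(p/K)\,\E[1/\pi]$. A prefix is drawn with its uniform probability multiplied by $\pi$ and divided by the density of $X_b$. Thus $\E[1/\pi]\le2/\sigma$. Summing over $a$, $b$ and $i$, we ever get stuck with probability at most
\[r^2g\cdot\frac{2p}{K\sigma}\le\frac{8r^2}{K\sigma^2}\le\frac13.\]

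So in some outcome there are at most $3d_0$ conflicts and we never get stuck. Then every list has length at most $d$, and we can complete each $y^a$ so that $(x^a,y^a)\in\mathcal A_a$. At every position, the entries of two of these nodes are compatible or guarded in both directions. The $r$ nodes form the required clique.

\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

Notation in this appendix is independent of Appendix A. We use two published results.

\emph{Parallel repetition}~\cite{Raz}. Suppose that a two-player one-round game has value at most $1-\gamma$ and at most $a$ possible answers. Then its $m$-fold repetition has value at most $(1-c)^m$, where $c>0$ depends only on $\gamma$ and $a$.

\emph{Algebraic geometry codes}~\cite{GS,Shum}. Let $Q\ge16$ be an even power of $2$, and let $j\ge1$. There is a function field over $\F_Q$ of genus at most $Q^{j/2}$, with a rational place $P_\infty$ and $N=(\sqrt Q-1)Q^{j/2}$ further rational places. Generator matrices of the codes obtained by evaluating the spaces $\mathcal L(uP_\infty)$, $u<N$, at these places are computable in time polynomial in $N$.

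Throughout, $\kappa=11^4$ and $k=2\kappa+1$. The constants $b,s,\tau,L,Q,m$ are chosen in this order at the end. We assume that $L\ge32$, and that $Q=2^e$ with $e$ even and sufficiently large in terms of $L$. Write $\F=\F_Q$ and $\lambda=4/(\sqrt Q-1)$. After adding isolated vertices, the input graph has vertex set $\{0,1\}^h$.

\subsection{Directions and minors}

Take the least $j\ge1$ with $Q^{j/2}\ge h$, so that $N\le Qh$. By Riemann--Roch, $\mathcal L(2Q^{j/2}P_\infty)$ has dimension at least $h$. Its evaluation map is injective. Take an $h$-dimensional subcode in systematic form. Its columns $\mathbf a_1,\dots,\mathbf a_N\in\F^h$ include the unit vectors. The values of a quadratic form on the $\mathbf a_i$ are the evaluations of a function in $\mathcal L(4Q^{j/2}P_\infty)$. So the form vanishes on all the $\mathbf a_i$ or on at most $\lambda N$ of them.

Let $W_0$ be the $\F$-span of the matrices $\mathbf a_i\mathbf a_i^T$. It contains all diagonal matrices, and $|W_0|\le Q^N=2^{O(h)}$ is polynomial in the input size. Let $D_0$ be the distribution of $c\,\mathbf a_i\mathbf a_i^T$ for uniform $c\in\F$ and $i\in[N]$.

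Call a distribution \emph{$\lambda$-biased} if every nontrivial additive character has mean at most $\lambda$ in absolute value. A nontrivial character of $W_0$ is $(-1)^{\operatorname{Tr}f}$ for a nonzero $\F$-linear form $f$. Its mean under $D_0$ is $\Pr_i[f(\mathbf a_i\mathbf a_i^T)=0]\le\lambda$. Hence $D_0$ is $\lambda$-biased.

Let $W=W_0\times W_0$, viewed as block-diagonal matrices of order $2h$. The space of \emph{points} is $Z=W\times W$. The distribution $D$ on $Z$ draws $((d_1,d_2),w)$ with independent $d_1,d_2\sim D_0$ and uniform $w\in W$. It is $\lambda$-biased and invariant under nonzero scalars.

Let $W_{01}\subseteq W$ be the additive group of diagonal $0/1$ matrices. We identify its elements with ordered pairs of vertices of the input graph. Let $\Delta_S(v)$ be the principal minor of $v\in W$ indexed by $S$, with $\Delta_\emptyset=1$. On $W_{01}$ it equals $\prod_{i\in S}v_{ii}$. So every function $W_{01}\to\F$ has a unique \emph{extension} of the form $\sum_Sc_S\Delta_S$.

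Let $\mathcal M_j$ be the span of the products of at most $j$ minors of $v$, not necessarily principal. If $d$ has rank at most $2$, every minor of $v+td$ has degree at most $2$ in $t$. Functions in $\mathcal M_j$ therefore have degree at most $2j$ along such lines.

\begin{lemma}\label{lem:cert}
If $G$ is a linear combination of products of three principal minors and vanishes on $W_{01}$, then
\[G(v)=\sum_{i\ne j}v_{ij}H_{ij}(v)+\sum_i(v_{ii}^2+v_{ii})H_i(v)\qquad\text{with }H_{ij},H_i\in\mathcal M_4.\]
\end{lemma}

\begin{proof}
Write $\equiv$ for congruence modulo the linear space of such sums. For $i\notin S$ and $f\in\mathcal M_3$, expanding along row $i$ gives $\Delta_{S\cup\{i\}}f\equiv v_{ii}\Delta_Sf$. For $i\in S$ and $f\in\mathcal M_2$, it follows that
\[v_{ii}\Delta_Sf\equiv v_{ii}^2\Delta_{S\setminus\{i\}}f\equiv v_{ii}\Delta_{S\setminus\{i\}}f\equiv\Delta_Sf.\]
So $v_{ii}\Delta_Sf\equiv\Delta_{S\cup\{i\}}f$ for all $i$, $S$ and $f\in\mathcal M_2$. For $i\in S'$, we get
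\[\Delta_S\Delta_{S'}\Delta_{S''}\equiv v_{ii}\Delta_S\Delta_{S'\setminus\{i\}}\Delta_{S''}\equiv\Delta_{S\cup\{i\}}\Delta_{S'\setminus\{i\}}\Delta_{S''}.\]
Repeating this step turns each product into a single principal minor. Thus $G\equiv\sum_Sc_S\Delta_S$. Congruent functions agree on $W_{01}$, so all $c_S$ are zero.
\end{proof}

\subsection{Evaluation points and local correction}

For $j\in\mathbb Z/e\mathbb Z$, let $\Phi_j$ be the $\F$-linear space of the functions $t\mapsto f(t)^{2^j}$ on $\F$, where $f$ is a polynomial of degree at most $10$. A product of such spaces means the span of the pointwise products.

\begin{lemma}\label{lem:T}
There is a set $T\subseteq\F$ of size $kL$, containing $0$ and $1$, such that every nonzero function in any space $\Phi_{j_1}\Phi_{j_2}\Phi_{j_3}\Phi_{j_4}$ has fewer than $\kappa$ zeros in $T$.
\end{lemma}

\begin{proof}
Each of these $e^4$ spaces has dimension at most $\kappa$. Squaring a function preserves its zeros and shifts the four indices cyclically. Some shift puts all indices in $[0,3e/4]$, and then the function is a polynomial of degree at most $40Q^{3/4}$. So a nonzero function has at most $40Q^{3/4}$ zeros.

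Expose $\kappa$ independent uniform points. As long as the subspace vanishing at the exposed points is nonzero, the next point lowers its dimension except with probability $40Q^{-1/4}$. Hence $kL$ independent points are distinct and have the required property, except with probability at most $e^4(kL)^\kappa\cdot40\kappa Q^{-1/4}+(kL)^2/Q<1$. The spaces are invariant under affine substitutions, so we can move two of the points to $0$ and $1$.
\end{proof}

Split $T$ into sets $T_1,\dots,T_k$ of size $L$, with $0,1\in T_k$. Fix distinct $t_0=0,t_1,\dots,t_{31}\in T_k$. Consider functions from $Z$ to an $\F$-vector space. We say that $f$ has \emph{degree $c$ at $(z,d)$} if the $32$ values $f(z+t_id)$ agree with a polynomial in $t_i$ of degree at most $c$. It has \emph{degree $c$ along $D'$} if this holds for all $z\in Z$ and $d\in D'$. Sets $D'$ are always subsets of the support of $D$.

\begin{lemma}\label{lem:correct}
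Let $\theta=1/3000$.
\begin{enumerate}
\item[(a)] Suppose $f$ has degree $30$ along $D'$, where $D(D')\ge1/2$. If $f$ is nonzero on at most a $\theta/2$ fraction of $Z$, then $f=0$.
\item[(b)] Suppose $f$ fails to have degree $10$ at $(z,d)$ with probability $\xi\le\theta/8$, for uniform $z$ and $d\sim D$. Then changing $f$ on at most an $8\xi$ fraction of $Z$ gives a function of degree $10$ along some $D'$ with $D(D')\ge1-4\xi/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Ag(z)=\E_{d\sim D}\,g(z+d)$. As $D$ is $\lambda$-biased, $\Var(Ag)\le\lambda^2\Var(g)$. If $g:Z\to[0,1]$ has mean at most $\theta/2$, then for large $Q$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr_z[Ag(z)\ge\theta]\le4\lambda^2\theta^{-2}\,\E g\le\E g/66.
\end{equation}

(a) Let $g$ be the indicator of $f\ne0$. If $g(z)=1$ and $d\in D'$, then $g(z+t_id)=1$ for some $i\ge1$, since a polynomial of degree at most $30$ with $31$ roots is zero. Hence $31Ag(z)\ge1/2$, and so $Ag(z)\ge\theta$. By~\eqref{eq:cheb}, $\E g\le\E g/66$.

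(b) We describe one round of correction. Let $D(D')\ge1/2$. Let $g_d(z)$ indicate that $d\in D'$ and that $f$ fails to have degree $10$ at $(z,d)$. Put $g=\E_{d\sim D}\,g_d$, and suppose that $\xi=\E g\le\theta/8$.

The \emph{prediction} of $d$ at $z$ is $\sum_{i=1}^{11}\alpha_if(z+t_id)$, where the $\alpha_i$ are the Lagrange coefficients for the value at $0$ from the values at $t_1,\dots,t_{11}$. Let $f'(z)$ be a most likely prediction for $d$ drawn from $D$ conditioned on $D'$. If $g(z)<1/4$, then $f'(z)=f(z)$. So at most a $4\xi$ fraction of the values change.

Draw $d,d'$ independently from this conditional distribution. Suppose $f$ has degree $10$ at $(z+t_id,d')$ and at $(z+t_id',d)$ for all $1\le i\le11$. Then both predictions at $z$ equal $\sum_{i,j}\alpha_i\alpha_jf(z+t_id+t_jd')$. Each of these $22$ conditions fails with probability at most $4Ag(z)$. The largest probability in a distribution is at least its collision probability. So a random prediction differs from $f'(z)$ with probability at most $88Ag(z)$.

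Now fix $z$ and $d\in D'$. Suppose some $d'$ predicts $f'(z+t_id)$ for all $0\le i\le31$, and $f$ has degree $10$ at $(z+t_jd',d)$ for all $1\le j\le11$. Then $f'$ has degree $10$ at $(z,d)$, as its values are a linear combination of $11$ such polynomials. A random $d'$ violates these requirements with probability at most
\[88\sum_{i=0}^{31}Ag(z+t_id)+22Ag_d(z).\]
This is below $1$ if all $33$ averages are below $\theta$.

Let $D''=\{d\in D':\E g_d\le\theta/2\}$. By Markov's inequality, $D(D'\setminus D'')\le2\xi/\theta$. Apply~\eqref{eq:cheb} to $g$ and to each $g_d$ with $d\in D''$. The probability that $d\in D''$ and $f'$ fails at $(z,d)$ is then at most $33\xi/66=\xi/2$.

Start with the whole support of $D$ and repeat this round. In total, at most an $8\xi$ fraction of the values change, and the discarded directions have measure at most $4\xi/\theta\le1/2$. The failure probability halves in each round and has finitely many possible values, so it reaches $0$.
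\end{proof}

\subsection{A line--point game}

Let $\mathrm{eq}$ and $\mathrm{adj}$ be the extensions of the equality and adjacency indicators on pairs of vertices. For $v\in W$ and $X=(X_1,X_2)\in\F^2$, define
\[R(v;X)=\big(X_1^3+1,\ \ \mathrm{eq}(v)(X_1+X_2),\ \ \mathrm{adj}(v)(X_1^2+X_1X_2+X_2^2)\big).\]
A \emph{label} is a triple $(X_1,X_2,H)\in\F\times\F\times\F^3=\F^5$.

A random \emph{line} $\ell(t)=z+td$ has a uniform base point $z=(v,w)\in Z$. With probability $1-1/Q$ it is \emph{regular}, and $d\sim D$. Otherwise it has one of the following four kinds, with equal probability. Each kind has a check on the labels $(X,H)$ at $t=0$ and $(X',H')$ at $t=1$. Below, $u\in W_{01}$ and $w'\in W$ are uniform, and $d_0\sim D_0$.
\begin{center}
\begin{tabular}{c|l|l}
kind&direction $d$&check\\\hline
1&$(0,v)$&$H+H'=R(v;X)$\\
2&$(0,u)$&$H=H'$\\
3&$((0,d_0),w')$&$X_1=X_1'$\\
4&$((d_0,0),w')$&$X_2=X_2'$
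\end{tabular}
\end{center}
For each kind and each fixed $t$, the point $\ell(t)$ is uniform in $Z$. A polynomial $y:\F\to\F^5$ of degree at most $10$ is \emph{allowed} for $\ell$ if it passes the check of $\ell$, if there is one, and is constant in case $d=0$.

In the game $\Gamma$, one player receives $\ell$, including its kind, and answers with a polynomial $y$. The other receives $\ell(t)$ for a uniform $t\in T_k$ and answers with a label. They win if $y$ is allowed and $y(t)$ is this label. The outcome is determined by the questions and answers, and the answer sets have constant size.

\begin{lemma}\label{lem:game}
If the graph is $3$-colorable, there is $f:Z\to\F^5$ such that $f\circ\ell$ is allowed for every line $\ell$. Otherwise $\Gamma$ has value at most $1-\gamma$, where $\gamma>0$ depends only on $L$ and $Q$.
\end{lemma}

\begin{proof}
Take a proper coloring by the three cube roots of unity in $\F$. Let $X_1(v)$ and $X_2(v)$ extend the colors of the first and second vertex of a pair. Each depends only on its own block of $v$. The three coordinates of $R(v;X(v))$ vanish on $W_{01}$, so Lemma~\ref{lem:cert} applies to them. With the resulting $\F^3$-valued coefficients, put
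\[H(v,w)=\sum_{i\ne j}w_{ij}H_{ij}(v)+\sum_i(w_{ii}^2+w_{ii})H_i(v).\]
This function is additive in $w$, vanishes for $w\in W_{01}$, and satisfies $H(v,v)=R(v;X(v))$. So $f=(X_1,X_2,H)$ passes all checks. The first component of every direction has rank at most $2$, so $f$ has degree at most $8+2$ on every line.

Conversely, let $\gamma=\theta/(8L(4Q+32))$, and suppose that deterministic players lose with probability at most $\gamma$. On all but an $L\gamma$ fraction of the lines, the point player's function agrees with an allowed polynomial on all of $T_k$. It thus fails the test of Lemma~\ref{lem:correct}(b) with probability at most $2L\gamma$, and fails each kind of check with probability at most $4QL\gamma$. That lemma gives a function $(X_1,X_2,H)$ of degree $10$ along some $D'$ with $D(D')\ge3/4$. It fails each kind of check with probability at most $4QL\gamma+32L\gamma=\theta/8$.

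Consider kind 2. For at least $3/4$ of the directions $d$, the function $H(z+d)+H(z)$ is nonzero on at most a $\theta/2$ fraction of $Z$. By Lemma~\ref{lem:correct}(a) it is zero, so $d$ is a period of $H$. Periods form a group, so all of $\{0\}\times W_{01}$ consists of periods of $H$.

The same argument applies to kinds 3 and 4, because a proper subgroup has probability at most $(1+\lambda)/2<3/4$ under a $\lambda$-biased distribution. Hence $X_1(v,w)$ depends only on the first block of $v$, and $X_2(v,w)$ only on the second.

Finally, the linear involution $\psi(v,w)=(v,w+v)$ preserves $D$. The function
\[H(v,w+v)+H(v,w)+R(v;X(v,w))\]
has degree $30$ along $D'\cap\psi(D')$, which has measure at least $1/2$. By the check of kind 1 and Lemma~\ref{lem:correct}(a), it is zero. For $v\in W_{01}$ its first two terms cancel, so $R(v;X)=0$.

Thus $X_1$ colors the vertices by cube roots of unity, and $X_2$ is the same coloring. If adjacent vertices had the same color $x$, the third coordinate of $R$ would be $3x^2\ne0$. So the coloring is proper.
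\end{proof}

\subsection{Matrix-valued codes}

Fix a basis of $\F$ over $\F_2$. For a label $y$, let $\hat y\in\F_2^{1+5e}$ have a $1$ in position $0$, followed by the bits of $y$. Let $U$ be the $\F_2$-span of the matrices $\hat y\hat y^T$. For a line $\ell$, let $\mathcal C_\ell\subseteq U^T$ be the $\F_2$-span of the words $t\mapsto\hat y(t)\hat y(t)^T$, over all allowed $y$.

The \emph{rank} of $Y\in U^s$ is the rank of its $s$ matrices stacked vertically. Put $\rk Y=\min\{2,\operatorname{rank}Y\}$. For $c\in\mathcal C_\ell^s$, put $\rk c=\max_{t\in T}\rk c(t)$.

\begin{lemma}\label{lem:code}
Let $c\in\mathcal C_\ell^s$.
\begin{enumerate}
\item[(a)] If $c\ne0$, then $c(t)=0$ for fewer than $\kappa$ points $t\in T$.
\item[(b)] If $\rk c=2$, then $\rk c(t)<2$ for fewer than $\kappa$ points $t\in T$.
\item[(c)] If $\rk c=1$, there is an allowed $y$ such that the row space of $c(t)$ is $\{0,\hat y(t)\}$ for all $t\in T$.
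\end{enumerate}
\end{lemma}

\begin{proof}
The Moore matrix of a basis of $\F$ is invertible. So some invertible matrix $A$ over $\F$ maps each $\hat y$ to the vector consisting of $1$ and all conjugates $y_i^{2^j}$, for $i\in[5]$ and $j\in\mathbb Z/e\mathbb Z$. Replace each matrix $Y$ in $c(t)$ by $AYA^T$. This preserves the rank of the stack.

Each row and column now has an index $j$, where we use $j=0$ for position $0$. As a function of $t$, an entry with indices $j,j'$ lies in $\Phi_j\Phi_{j'}\subseteq\Phi_j\Phi_{j'}\Phi_0\Phi_0$. Each $2\times2$ minor lies in some $\Phi_{j_1}\Phi_{j_2}\Phi_{j_3}\Phi_{j_4}$. Lemma~\ref{lem:T} gives (a) and (b).

For (c), note that each $Y\in U$ is symmetric and satisfies $Y_{0i}=Y_{ii}$. If it has rank one, then $Y=xx^T$ with $x\ne0$ and $x_0x_i=x_i$, so $Y_{00}=1$. Take a nonzero component of $c$. It is a sum of words of allowed polynomials. Its $(0,0)$ entry equals $1$ at some $t$, so the number of summands is odd, and this entry equals $1$ at all $t$.

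Let $y$ be the sum of these polynomials. It has degree at most $10$, and is constant if $d=0$. Row $0$ of the component is $\hat y(t)$, so the component equals $\hat y(t)\hat y(t)^T$ for all $t\in T$. Since squaring is $\F_2$-linear and $X^3=X\cdot X^2$, every check is a homogeneous $\F_2$-linear system in the entries of the matrices at $t=0$ and $t=1$. The summands satisfy this system, so $y$ is allowed.
\end{proof}

\subsection{The hypergraph}

A vertex is a pair $(z,\varphi)$, where $z\in Z^m$ and $\varphi$ is an $\F_2$-linear form on $(U^s)^m$. We write elements of $(U^s)^m$ as $Y=(Y_j)_{j\in[m]}$, with $Y_j=(Y_{j,a})_{a\in[s]}$. Permutations of $[m]$ act on $z$ and $\varphi$ simultaneously. A random hyperedge is generated as follows.
\begin{enumerate}
\item Draw independent lines $\ell_1,\dots,\ell_m$ and independent uniform $t_{ij}\in T_i$, for $i\in[k]$ and $j\in[m]$. Put $z^i=(\ell_j(t_{ij}))_j$. Let $\mathcal C=\prod_j\mathcal C_{\ell_j}^s$, and for $c\in\mathcal C$ write $c^i=(c_j(t_{ij}))_j$.
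\item Draw $(\varphi^1,\dots,\varphi^k)$ uniformly subject to $\sum_i\varphi^i(c^i)=0$ for all $c\in\mathcal C$.
\item Independently $b$ times, draw uniform $j\in[m]$ and $x,x_1,\dots,x_s\in\F_2^{1+5e}$, and add the form $Y\mapsto\sum_ax_a^TY_{j,a}\,x$ to $\varphi^k$.
\item Output the union of the orbits of $(z^1,\varphi^1),\dots,(z^k,\varphi^k)$.
\end{enumerate}
There are polynomially many vertices and outcomes, and the probabilities have a polynomially bounded common denominator. We list the hyperedges with the corresponding multiplicities. Set
\[q=2^{-s},\qquad p=2^{-b-s(k-1)}.\]

\subsubsection*{The first case}
Take $f$ from Lemma~\ref{lem:game}. For $z\in Z^m$ and $a\in[s]$, define $Y^a(z)$ by placing $\hat y\hat y^T$ with $y=f(z_j)$ at position $(j,a)$ for every $j$, and zeros elsewhere. Let $B$ consist of the vertices with $\varphi(Y^a(z))=0$ for all $a$. These $s$ conditions are linearly independent, so $B$ has density $q$. It is invariant under permutations.

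For each $a$, some $c\in\mathcal C$ has $c^i=Y^a(z^i)$ for all $i$. So after step 2, if the first $k-1$ vertices lie in $B$, then the last one does too. This amounts to $s(k-1)$ homogeneous linear conditions on a uniform element of a vector space, so it has probability at least $2^{-s(k-1)}$. A form added in step 3 vanishes on all $Y^a(z^k)$ if $x$ is orthogonal to $\hat y$ for $y=f(z^k_j)$, which has probability $1/2$. Hence $B$ contains at least a $p$ fraction of the hyperedges.

\subsection{Analysis of the second case}

Assume that the graph is not $3$-colorable, and let $B$ have density $\bar\beta\le Kq$. Orbits that are only partly in $B$ can be removed without losing a hyperedge. So we assume that $B$ is invariant under permutations.

\subsubsection*{Mixing}
Put $\mu=\lambda+1/Q+1/L$. For $g:Z^m\to\mathbb R$, we claim that
\[\Var\big(\E[g(z^i)\mid\ell_1,\dots,\ell_m]\big)\le\mu\Var(g).\]
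For $m=1$, the left side is the covariance of $g(\ell(t))$ and $g(\ell(t'))$ for independent $t,t'\in T_i$. Given that $\ell$ is regular and $t\ne t'$, the two points differ by an independent sample of $D$, so the covariance is at most $\lambda\Var(g)$. The other cases have probability at most $1/Q+1/L$ and covariance at most $\Var(g)$. Thus the conditional expectation operator fixes constants and has norm at most $\sqrt\mu$ on functions of mean zero. Its $m$-th tensor power has the same properties, which proves the claim.

The $z^i$ are independent given the lines. For functions $g_i$ with values in $[0,1]$, and for $\Psi$ with values in a Euclidean space, we obtain
\begin{align}
\E\prod_ig_i(z^i)&\le\prod_i\E g_i+k\sqrt\mu,\label{eq:mix}\\
\E\langle\Psi(z^1),\Psi(z^2)\rangle&\le\|\E\Psi\|^2+\mu\,\E\|\Psi\|^2.\label{eq:vec}
\end{align}

\subsubsection*{Fourier expansion}
Write $\mathbf 1_B(z,\varphi)=\sum_Y\widehat B_z(Y)(-1)^{\varphi(Y)}$, and let $\beta(z)=\widehat B_z(0)$. Then $\E\beta=\bar\beta$, $|\widehat B_z(Y)|\le\beta(z)$, and $\sum_Y\widehat B_z(Y)^2=\beta(z)\le1$.

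By Lemma~\ref{lem:code}(a), any $\kappa$ of $c^1,\dots,c^k$ determine $c\in\mathcal C$. Averaging over steps 2 and 3 shows that the fraction of hyperedges inside $B$ equals
\begin{equation}\label{eq:fourier}
\E\sum_{c\in\mathcal C}\chi(c^k)\prod_{i=1}^k\widehat B_{z^i}(c^i),
\qquad\chi(Y)=\Big(\frac1m\sum_j2^{-\operatorname{rank}Y_j}\Big)^b.
\end{equation}
Here the expectation is over step 1. For each $i$, split the other $2\kappa$ indices into two halves. Each half determines $c$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_c\prod_{i'\ne i}|\widehat B_{z^{i'}}(c^{i'})|\le1.
\end{equation}

Let $\Lambda(z)=\{Y:|\widehat B_z(Y)|\ge\tau\}$, which has at most $\tau^{-2}$ elements. Call $c$ \emph{heavy} if $c^i\in\Lambda(z^i)$ for all $i$. By~\eqref{eq:cs}, the terms that are not heavy contribute at most $k\tau$ to~\eqref{eq:fourier}. The sum of the absolute values of all terms is always at most $1$.

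Call $c$ a \emph{candidate} if $c^i\in\Lambda(z^i)$ for $3\le i\le\kappa+2$. There are at most $J=\tau^{-2\kappa}$ candidates. They are determined by the lines and the $t_{ij}$ with $3\le i\le\kappa+2$, so they are independent of the $t_{ij}$ with $i\in\{1,2,k\}$. Let $\omega(c)$ be the number of $j$ with $\rk c_j=2$.

\subsubsection*{Four unlikely events}

\emph{Event 1: two distinct candidates have the same $c^1$ or the same $c^2$.} By Lemma~\ref{lem:code}(a), this has probability at most $2J^2\kappa/L$.

\emph{Event 2: for some candidate $c$ and some $i\in\{1,2,k\}$, more than $\omega(c)/1000$ indices $j$ have $\rk c^i_j\ne\rk c_j$.} By Lemma~\ref{lem:code}(b,c), the expected number of such indices is at most $\omega(c)\kappa/L$. By Markov's inequality, the event has probability at most $3000J\kappa/L$.

\emph{Event 3: some heavy $c$ has $\rk c_j=1$ for all $j$.} Consider the following strategy for the repeated game $\Gamma^m$, with questions $(\ell_j)_j$ and $z^k$. The line player privately draws the $t_{ij}$ for $3\le i\le\kappa+2$ and picks a uniform candidate. If possible, this player answers with the polynomials from Lemma~\ref{lem:code}(c). The point player picks a uniform $Y\in\Lambda(z^k)$. If possible, this player answers with the labels whose vectors span the row spaces of the $Y_j$. Otherwise the answers are arbitrary. On Event 3, they pick $c$ and $c^k$ with probability at least $\tau^2/J$, and then they win. So the event has probability at most $J\tau^{-2}\operatorname{val}(\Gamma^m)$.

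For the last event, take the vector $(\rk Y_j)_j\in\mathbb R^m$, subtract its mean from every coordinate, and normalize it to a unit vector $u(Y)$. If the vector is constant, let $u(Y)=0$.

\emph{Event 4: some $Y\in\Lambda(z^1)$ and $Y'\in\Lambda(z^2)$ have $\langle u(Y),u(Y')\rangle\ge1/2$.} Let $\Psi(z)=\sum_{Y\in\Lambda(z)}u(Y)u(Y)^T$, with the Frobenius inner product. Then $\|\Psi\|\le\tau^{-2}$. The inner product $\langle\Psi(z^1),\Psi(z^2)\rangle$ is a sum of squares, and it is at least $1/4$ on Event 4.

Since $B$ is invariant, $\E\Psi$ commutes with all permutation matrices. It also annihilates the all-ones vector, so it is a multiple of the projection onto the orthogonal complement of that vector. Its trace is at most $\tau^{-2}$, and hence $\|\E\Psi\|^2\le\tau^{-4}/(m-1)$. By~\eqref{eq:vec}, Event 4 has probability at most $4\tau^{-4}(\mu+1/(m-1))$.

\subsubsection*{The heavy terms}
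Suppose that none of the four events occurs, and let $c\ne0$ be heavy. We claim that $\omega=\omega(c)>0.9m$.

Otherwise, the vector $(\rk c_j)_j$ is not constant: it is not all $2$, it is not all $0$, and Event 3 excludes all $1$. Let $\rho\ne0$ be this vector with its mean subtracted. Then
\[\|\rho\|^2=\frac1m\sum_{j<j'}(\rk c_j-\rk c_{j'})^2\ge\frac{\omega(m-\omega)}m\ge\frac\omega{10}.\]
As Event 2 does not occur, the centered rank vectors of $c^1$ and $c^2$ are at squared distance at most $4\omega/1000\le\|\rho\|^2/25$ from $\rho$. Each therefore makes an angle of less than $30^\circ$ with $\rho$. This implies Event 4, a contradiction.

Excluding Event 2 once more, at least $0.8m$ coordinates of $c^k$ have rank at least $2$. Hence $\chi(c^k)\le(0.8/4+0.2)^b=0.4^b$. As Event 1 does not occur, distinct heavy $c$ have distinct $c^1$ and distinct $c^2$. By Cauchy--Schwarz, the nonzero heavy terms sum to at most
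\[0.4^b\sqrt{\beta(z^1)\beta(z^2)}\prod_{i\ge3}\beta(z^i).\]
The term $c=0$ equals $\prod_i\beta(z^i)$. Apply~\eqref{eq:mix} to both products, using $(\E\sqrt\beta)^2\le\bar\beta$. We conclude that~\eqref{eq:fourier} is at most
\[\bar\beta^k+0.4^b\bar\beta^{k-1}+k\tau+\mathit{err},\]
where
\[\mathit{err}=2k\sqrt\mu+\frac{(2J^2+3000J)\kappa}L+J\tau^{-2}\operatorname{val}(\Gamma^m)+4\tau^{-4}\Big(\mu+\frac1{m-1}\Big).\]

\subsubsection*{Choice of the constants}
Since $\bar\beta\le K2^{-s}$, the first two terms are at most $K^k2^{b-s}p$ and $K^{k-1}0.8^bp$. Choose $b$, and then $s$, so that both are at most $p/(4K)$. This also gives $p,q\le1/K$.

Next let $\tau=p/(4Kk)$, which fixes $J$. Choose $L$, and then $Q$, so large that the terms of $\mathit{err}$ not involving $m$ sum to at most $p/(8K)$, and all earlier requirements on $L$ and $Q$ hold. This fixes $\gamma$ and the answer sets of $\Gamma$. By Lemma~\ref{lem:game} and parallel repetition, some constant $m$ makes the remaining terms at most $p/(8K)$.

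All these constants depend only on $K$, and $B$ contains at most a $p/K$ fraction of the hyperedges. This proves Lemma~\ref{lem:dense}.

\end{document}
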